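# How Much Rebalancing Does the Plug-in Estimator Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be transferred from imbalanced data to the balanced distribution by oversampling the minority class before training, or by correcting the fitted odds afterwards. Xia and Klusowski analyze these two methods separately. Both belong to one family: oversample by any factor $w$, then correct for the imbalance that remains. We ask how large $w$ must be when the model is well specified. Suppose there are $n_0$ majority and $n_1$ minority samples, and let $m=n_0/w$. For logistic regression with $d\ge5$ covariates, we show that the worst-case squared error has exact order
$$\min\Big\{1,\ \frac{d\log(e+m/d)}{\min\{m,n_1\}}\Big\}.$$
The upper bound extends to every class of finite pseudo-dimension, with no boundedness assumption. For $m\ge n_1$, we also determine when the estimator is consistent under every fixed logistic model. With one or two covariates it always is. With three or more, it is if and only if $\log m=o(n_1)$. Thus a surplus of majority samples can make correctly specified logistic regression inconsistent, and rebalancing restores consistency.

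## 1 Introduction

In fraud screening, advertising and the study of rare diseases, examples of the event of interest are scarce, while examples of its absence are nearly free. The analyst nevertheless wants a classifier that treats the two classes evenly. Xia and Klusowski [XK26] formalize this goal as transfer to a balanced distribution and study two ways of reaching it. *Rebalancing* adds synthetic minority samples before training. The *plug-in* method trains on the raw data and then rescales the fitted odds. Their plug-in guarantee is weaker by a power of the imbalance ratio, which they interpret as the price of simplicity. Classical theory points the other way: in a correctly specified model the plug-in method is maximum likelihood, and duplicating observations should only lose efficiency.

The plug-in correction can be applied after any amount of oversampling. The number of synthetic samples is then no longer dictated by the target distribution, and one can ask how many are needed. We answer this question for the cross-entropy loss, both in finite samples and asymptotically, with no assumptions on the covariates.

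## 2 Background

### 2.1 Problem setting

We condition on the labels. The data are independent majority samples $U_1,\dots,U_{n_0}\sim P_0$ and minority samples $V_1,\dots,V_{n_1}\sim P_1$, where $n_0\ge n_1$. The balanced target has covariate distribution $Q=\frac12(P_0+P_1)$ and conditional probability
$$f^*=\sigma(s^*),\qquad s^*=\log\frac{dP_1}{dP_0},\qquad \sigma(t)=\frac1{1+e^{-t}}.$$
As in [XK26], we assess an estimate by $\|\hat f-f^*\|_Q$, its error in $L^2(Q)$, and we assume realizability: $s^*$ lies in a known class $\mathcal S$ of real-valued scores.

The pseudo-dimension of $\mathcal S$ is the VC dimension of the sets $\{(x,y):y<s(x)\}$, $s\in\mathcal S$. In *logistic regression*, $\mathcal S$ consists of all affine functions on $\mathbb R^d$ and has pseudo-dimension $d+1$. A pair $(P_0,P_1)$ with affine $s^*$ is a *logistic model*.

### 2.2 Plug-in and rebalancing

The two standard methods give a first illustration of our results. For $d\ge5$ and $n_1\ge Cd$, their worst-case errors over logistic models satisfy
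$$
\begin{aligned}
\sup\ \mathbb E\|\hat f^{\rm REBAL}-f^*\|_Q^2&\asymp \frac d{n_1}\log\frac{en_1}d,\\
\sup\ \mathbb E\|\hat f^{\rm PLUG}-f^*\|_Q^2&\asymp \min\Big\{1,\ \frac d{n_1}\Big(\log\frac{en_1}d+\log\frac{n_0}{n_1}\Big)\Big\}.
\end{aligned}
$$
Here rebalancing gives each minority sample weight $n_0/n_1$. The plug-in method therefore pays for imbalance, and the price is logarithmic. For fixed $n_1$, its worst-case error grows to a constant as majority samples are added.

### 2.3 Related work

Correcting the odds for a change of class proportions is classical [PP79, KZ01]. Owen [Owe07] finds the limit of logistic regression as $n_0\to\infty$ with $n_1$ fixed. Wang [Wan20] proves asymptotic normality at rate $n_1^{-1/2}$ and shows that oversampling can lose efficiency. Both assume exponential moments. Ma, Lyu and Zhang [MLZ26] show, under curvature and bounded-gradient conditions, that training on the raw data is already rate-optimal in well-specified models. For balanced training with bounded losses, fast rates governed by $n_1$ appear in [ASP24, XK26].

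Finite-sample guarantees for logistic regression under regular designs are given in [CLM24]. For arbitrary designs, Chardon, Pathak and Zhivotovskiy [CPZ26] show that the worst-case log-likelihood ratio statistic, with $n$ samples and $p\ge3$ parameters, has order $p\log(en/p)$. That paper is technically the closest to ours, and Section 4.3 describes what we take from it.

In general models, maximum likelihood can fail because a few observations contribute too much to the likelihood [Bah58]. Limiting those contributions is the idea behind $\rho$-estimation [BBS17]. Our results show that rebalancing has a similar effect.

### 2.4 Our contributions

- **An upper bound for every amount of oversampling.** Theorem 1 covers no rebalancing, partial rebalancing, and oversampling beyond balance. It applies to any class of finite pseudo-dimension and allows the loss to be unbounded.
- **A matching lower bound.** Theorem 2 shows that ordinary logistic regression attains this bound throughout the range of oversampling factors.
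- **An exact consistency criterion.** Theorem 3 characterizes how much rebalancing is needed for consistency under every fixed logistic model. The answer changes between two and three covariates.

### 2.5 Paper organization and notation

**Paper organization:** Section 3 defines the estimator and states the theorems. Section 4 applies them to specific schemes, Section 5 discusses limitations, and Section 6 contains the proofs.

**Notation:** We write $\ell(t)=\log(1+e^t)$, $\mu(h)=\int h\,d\mu$ and $x_\pm=\max\{\pm x,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ and $\gtrsim$ hide such constants. We make the usual assumption that function classes are pointwise measurable.

## 3 Partial rebalancing

Suppose that we add $J\ge0$ copies of minority samples to the data. Define
$$w=1+\frac J{n_1},\qquad \rho=\frac{n_0}{n_1+J},\qquad m=\frac{n_0}w=\rho n_1,\qquad N=\min\{m,n_1\}.$$
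Thus $\rho$ is the remaining imbalance ratio, and $m$ is the total majority weight when the average minority sample has weight one.

Let $V_j$ appear $wa_j$ times, so that $a_j\ge0$ and $\sum_ja_j=n_1$. The weights $a_j$ are chosen independently of the covariates, and we condition on them. *Reweighting* is the choice $a_j\equiv1$, for which $w\ge1$ may be any real number.

> **Algorithm 1 (Partial rebalancing with plug-in correction).**
>
> 1. To each $s\in\mathcal S$ associate the training logit $t=s-\log\rho$ and the loss
> $$L(s)=\sum_{j=1}^{n_1}a_j\,\ell(-t(V_j))+\frac1w\sum_{i=1}^{n_0}\ell(t(U_i)).$$
> 2. Let $\hat s$ minimize $L$ over $\mathcal S$. If there is no minimizer, take any $\hat s$ with $L(\hat s)\le\inf L+1$.
> 3. Return $\hat f=\sigma(\hat s)$.

The quantity $wL$ is the cross-entropy on the augmented data. Passing from $\sigma(\hat t)$ to $\sigma(\hat s)$ is the plug-in correction, computed from the augmented class proportions. The choice $J=0$ gives the plug-in estimator, and $J=n_0-n_1$ gives full rebalancing.

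### 3.1 Some intuition

The following heuristic predicts the rate. About $d$ minority samples may fall where the true training probability is as low as $d/m$. Each has loss about $\log(m/d)$, and a model with $d$ parameters can single them out. The reward for doing so is $d\log(m/d)$. On the other hand, shifting the score by $\tau$ on a region of constant mass, where $f^*$ is moderate, costs about $N\tau^2$. If the design makes the reward available only through such a shift, the fit accepts an error with $N\tau^2\approx d\log(m/d)$.

Oversampling lowers $m$, and hence the reward. Once $m<n_1$, it also lowers the cost of an error.

### 3.2 Upper bound

**Theorem 1.** *Suppose that $\mathcal S$ contains $s^*$ and has pseudo-dimension at most $p$, where $p\ge1$. Let $\kappa=\max_ja_j$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat f-f^*\|_Q^2\le C\kappa\,\frac{p\log(e+m/p)+\log(1/\delta)}{\min\{m,n_1\}}.$$

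The proof is in Section 6.1. There is no term for the bias of the training mixture, because the plug-in step removes it. For reweighting $\kappa=1$, so the bound depends on $n_0$ and $J$ only through $m$.

### 3.3 Lower bound

**Theorem 2.** *Let $d\ge5$ and $N\ge C$. There is a finitely supported logistic model on $\mathbb R^d$, depending only on $(d,n_0,n_1,w)$, with the following property. For all weights with $\sum_ja_j^2\le4n_1$, Algorithm 1 with logistic regression satisfies*
$$\|\hat f-f^*\|_Q^2\ge c\min\Big\{1,\ \frac{d\log(e+m/d)}{\min\{m,n_1\}}\Big\}$$
*with probability at least $c$.*

The proof is in Section 6.2. It applies simultaneously to all scores whose loss is within one of the infimum, so tie-breaking plays no role. By Pinsker's inequality, the bound also holds for the excess cross-entropy under the balanced target.

### 3.4 Consistency

The model in Theorem 2 changes with the sample size. We next ask whether a single model can defeat the estimator. Let $n_0$ and $w$ be arbitrary functions of $n_1$. Call logistic regression *universally consistent in dimension $d$* if, for every fixed logistic model on $\mathbb R^d$, we have $\|\hat f-f^*\|_Q\to0$ in probability as $n_1\to\infty$.

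**Theorem 3.** *Consider Algorithm 1 with reweighting, and suppose that $m\ge n_1$.*

*(a) For $d\ge3$, logistic regression is universally consistent if and only if $\log m=o(n_1)$.*

*(b) For $d\le2$, it is universally consistent however fast $m$ grows.*

The proofs are in Sections 6.3 and 6.4.

**The amount of rebalancing needed:** In dimension three or more, the plain plug-in estimator is universally consistent exactly when $\log n_0=o(n_1)$. Otherwise one needs $w\ge n_0e^{-o(n_1)}$. Full rebalancing always suffices.

**The role of dimension:** The proof of (b) shows that if the estimate is poor, then $\hat s-s^*$ takes appreciably different values at enough pairs of majority samples. In the plane, two prescribed values leave an affine function with one free parameter. This is too little freedom to single out an unpredictable minority sample. In three dimensions two parameters remain, and the proof of (a) shows that two suffice.

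## 4 Concrete instantiations

### 4.1 Guarantees for specific schemes

**Reweighting:** Integrating the tail bound of Theorem 1 and applying Theorem 2 gives, for $d\ge5$ and $N\ge C$,
$$\sup_{\text{logistic models}}\mathbb E\|\hat f-f^*\|_Q^2\asymp\min\Big\{1,\ \frac{d\log(e+m/d)}{\min\{m,n_1\}}\Big\}.\tag{1}$$
In this range, the minority sample size needed for a small constant error has order $d\,(\log(1+\rho)+1/\rho)$. Too little oversampling costs a logarithmic factor, and too much costs a linear one.

**Bootstrapping:** Here $wa_j-1\sim\mathrm{Bin}(J,1/n_1)$. Hence $\mathbb Ea_j^2\le5/4$, and the condition of Theorem 2 holds with probability at least $1/2$. The binomial moment generating function gives
$$\mathbb E\max_j(wa_j-1)\le\log n_1+(e-1)(w-1),$$
so $\mathbb E\kappa\le C(1+w^{-1}\log n_1)$. The lower bound in (1) therefore holds for every $J$, and the upper bound holds whenever $w\ge\log n_1$.

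**Undersampling:** Keeping $m\ge n_1$ majority samples and correcting the odds is Algorithm 1 with $n_0=m$ and $J=0$. It also satisfies (1). In the worst case, reweighting by $w\le n_0/n_1$ is thus equivalent, up to constants, to keeping a fraction $1/w$ of the majority class.

### 4.2 Practical takeaways

Every remaining ratio $1\le\rho\le n_1/d$ has the same worst-case rate as full rebalancing. On regular designs, large $\rho$ is preferable for asymptotic efficiency [Wan20]. Together these facts suggest reducing the imbalance ratio to about the number of minority samples per covariate, and leaving the rest to the plug-in correction.

### 4.3 Comparison with previous work

**The plug-in bound of [XK26]:** For parametric classes, Section 5 of that paper gives squared error $1/(\pi_1n_1)$, where $\pi_1$ is the minority probability. For the cross-entropy loss, (1) shows that the dependence on imbalance is $\log(1/\pi_1)$ in place of $1/\pi_1$, and that it cannot be removed. Their fast rates for rebalancing require a Lipschitz loss, which ours do not. Their results also cover general generators and nonparametric classes, which we do not treat.

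**The likelihood ratio bounds of [CPZ26]:** That paper bounds a Shtarkov sum by counting cells of a hyperplane arrangement. Our Lemma 1 adapts this idea to Poisson processes. For $J=0$, Theorem 1 is what their bound and standard Hellinger arguments [vdG00] lead one to expect. Its new content is the dependence on $w$.

We also follow [CPZ26] in using polynomial features to isolate observations. They do not study estimation error, and isolating a few observations need not change the fit on any set of appreciable mass. Our constructions add majority points that force such a change.

## 5 Discussion

Rebalancing can be necessary even when the model is correct and the loss is the negative log-likelihood. Its benefit in our analysis is that it limits how much a few minority samples can contribute to the loss.

These are distribution-free statements about a family of estimators, and we do not claim that (1) is minimax over all estimators. The designs in Theorem 2 are badly conditioned, and the model in Theorem 3(a) has very heavy tails. The results are therefore compatible with the theory for regular designs.

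Two questions remain open. We do not have the sharp finite-sample rate for $d\le4$. For bootstrapping with $1<w<\log n_1$, our upper and lower bounds differ by a factor of at most $C\log n_1$.

## 6 Proofs

The three auxiliary lemmas are proved in Section 6.5.

### 6.1 Proof of Theorem 1

Let $\Lambda(M,\delta)=2p\log(e+eM/p)+2\log(2/\delta)$.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. from $P$, let $b_1,\dots,b_n\in[0,1]$ be fixed, and put $b=\sum_ib_i$. Let $\mathcal H$ be a class of positive functions with pseudo-dimension at most $p$. Suppose that $0\le\underline h\le h\le\overline h$ for all $h\in\mathcal H$, where $P(\overline h)<\infty$ and $bP(\overline h-\underline h)\le M$. Then, with probability at least $1-\delta$,*
$$\sum_ib_i\log h(Z_i)\le bP(h-1)+\Lambda(M,\delta)\qquad\text{for all }h\in\mathcal H.$$

We apply the lemma to functions $h(x)=\Psi(x,s(x))$ with $\Psi$ monotone in its second argument. Such a transformation does not increase pseudo-dimension.

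For $s\in\mathcal S$ write $r=e^s$, $g=r/(r+\rho)$ and $q=1-g$. Stars denote the values at $s^*$. The measure $\nu=mP_0+n_1P_1$ satisfies $g^*\nu=n_1P_1$ and $q^*\nu=mP_0$, and
$$L(s^*)-L(s)=\sum_ja_j\log\frac g{g^*}(V_j)+\frac1w\sum_i\log\frac q{q^*}(U_i).$$
Put $\Gamma=p\log(e+m/p)+\log(1/\delta)$. The bounds below hold uniformly over $s$.

**Majority term:** Apply Lemma 1 with $b_i=1$, $h=\sqrt{q/q^*}$, $\underline h=0$ and $\overline h=1/\sqrt{q^*}$. Since $n_1\le wm$, we have $n_0P_0(\overline h)\le w(m+n_1)\le2w^2m$. Also $w^{-1}\Lambda(2w^2m,\delta/3)\le C\Gamma$. With probability at least $1-\delta/3$, therefore,
$$\frac1w\sum_i\log\frac q{q^*}(U_i)\le2\nu\big(\sqrt{qq^*}-q^*\big)+C\Gamma.\tag{2}$$

**Minority term:** The same argument would put $m+n_1$ inside the logarithm. To obtain $m$, we truncate. For $k\ge0$ define
$$\bar q=\max\{q^*,\rho\},\qquad q_k=\min\{q,4^{k+1}\bar q\},\qquad g_k=1-q_k.$$
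Then $\nu(\bar qg^*)\le2m$, and $g_k=g$ once $4^{k+1}\rho\ge1$. We use Lemma 1 with $b_j=a_j/\kappa$ and multiply its conclusion by $\kappa$.

First take $h=\sqrt{g_0/g^*}$. Because $(1-4\bar q)_+\le\sqrt{g_0}\le1$ and
$$\nu(\min\{1,4\bar q\})\le\nu(q^*)+4\nu(\bar qg^*)\le9m,$$
we may take $M=9m$. With probability at least $1-\delta/3$,
$$\sum_ja_j\log\frac{g_0}{g^*}(V_j)\le2\nu\big(\sqrt{g_0g^*}-g^*\big)+C\kappa\Gamma.\tag{3}$$

Next, for $k\ge1$, let $D_k=q_k-q_{k-1}$. This is a monotone function of $q$ with values in $[0,4^{k+1}\bar q]$, and $0<g_k/g_{k-1}\le1-D_k$. Apply Lemma 1 to $h=1-D_k$ with $M=2\cdot4^{k+1}m$ and failure probability $2^{-k}\delta/3$. This gives
$$\sum_ja_j\log\frac{g_k}{g_{k-1}}(V_j)\le-\nu(D_kg^*)+Ck\kappa\Gamma.$$
The left side is nonpositive, so the inequality remains true when its right side is multiplied by $2^{1-k}$.

Wherever $D_k>0$ we have $4^kq^*\le q_{k-1}<1$. There $g^*\ge1/2$, and
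$$2\sqrt{q^*}\big(\sqrt{q_k}-\sqrt{q_{k-1}}\big)\le D_k\sqrt{q^*/q_{k-1}}\le2^{1-k}D_kg^*.$$
Summing over $k$ yields, with probability at least $1-\delta/3$,
$$\sum_ja_j\log\frac g{g_0}(V_j)\le-2\nu\big(\sqrt{qq^*}-\sqrt{q_0q^*}\big)+C\kappa\Gamma.\tag{4}$$

**Passing to the target distribution:** Adding (2), (3) and (4) gives
$$L(s^*)-L(s)\le-2\nu(1-A)+C\kappa\Gamma,\qquad A=\sqrt{g_0g^*}+\sqrt{q_0q^*}.$$
We have $2(1-A)\ge1-A^2=(\sqrt{g_0q^*}-\sqrt{g^*q_0})^2$. Set $r_0=\rho g_0/q_0$ and $f_0=r_0/(1+r_0)$. Since $d\nu=n_1(r^*+\rho)\,dP_0$,
$$2\nu(1-A)\ge m\int\frac{(\sqrt{r_0}-\sqrt{r^*})^2}{r_0+\rho}\,dP_0\ge N\int\frac{(\sqrt{r_0}-\sqrt{r^*})^2}{r_0+1}\,dP_0\ge2N\|f_0-f^*\|_Q^2.$$
The last step uses $dQ=\frac12(1+r^*)\,dP_0$ and $(\sqrt{r_0}+\sqrt{r^*})^2\le(1+r_0)(1+r^*)$.

It remains to compare $f_0$ with $f=\sigma(s)$. Where they differ, $q_0=4\bar q$, which means that $r_0+\rho=\frac14\min\{r^*+\rho,1\}$. At such points
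$$0<f\le f_0\le r_0\le\tfrac14\min\{r^*,1\}\le f^*/2.$$
Hence $|f-f^*|\le2|f_0-f^*|$ everywhere. Taking $s=\hat s$ and using $L(\hat s)\le L(s^*)+1$ completes the proof. ∎

### 6.2 Proof of Theorem 2

Both lower bounds use two facts. First, $L(0)\le m+n_1$ and $\ell(t)\ge t$, so logistic regression always satisfies
$$\hat t(U_i)\le T:=w(m+n_1+1)\qquad\text{for all }i.\tag{5}$$
Second, the cost of shifting the score at an atom is bounded as follows.

**Lemma 2.** *Suppose that $\sum_ja_j^2\le4n_1$, and let $z$ be an atom with $|s^*(z)|\le1$. Let $F(y)$ be the contribution to $L$ of the samples at $z$ when $s(z)=y$. There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le CN$ such that*
$$F(y+\tau)-F(y)\le\tau\xi+C\tau^2N\qquad\text{whenever }0<\tau\le1\text{ and }|y-s^*(z)|\le2\tau.$$

**Construction:** For a small constant $\varepsilon$ and a large constant $C_1$, both chosen below, assume that $N\ge C_1$ and set
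$$k=\min\Big\{\Big\lfloor\frac{d-3}2\Big\rfloor,\Big\lfloor\frac N{C_1}\Big\rfloor\Big\},\qquad\Delta=\log\frac mk\ge\log C_1,\qquad\tau^2=\min\Big\{1,\frac{\varepsilon k\Delta}N\Big\}.$$
Either $k\ge d/6$ or $k\ge N/(2C_1)$. In both cases $\tau^2\gtrsim\min\{1,d\log(e+m/d)/N\}$.

The support consists of three atoms $z_0,z_1,z_2$, together with *rare atoms* $x_l$ and *guards* $y_l$ for $l=1,\dots,n_0$. For $s_0,s_1,s_2\in\mathbb R$ and a polynomial $\psi$ of degree at most $2k$, define
$$s(z_i)=s_i,\qquad s(x_l)=s_2+\frac\Delta{8\tau}(s_1-s_0)-\psi(l),\qquad s(y_l)=s_2-T\psi(l).$$
These functions form a linear space of dimension at most $2k+4\le d+1$ that contains the constants and separates the atoms. They are therefore exactly the affine functions for a suitable placement of the atoms in $\mathbb R^d$.

Let $P_0$ give mass $1/5$ to each $z_i$, and mass $1/(5n_0)$ to each $x_l$ and each $y_l$. Define $s^*$ by
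$$\psi^*\equiv1,\qquad e^{s_2^*}=\frac{5ek}{4n_1},\qquad s_0^*=s_1^*,$$
with the last value chosen so that $P_1=e^{s^*}P_0$ has mass one. The rare atoms have total $P_1$-mass $k/(4n_1)$. For large $C_1$ we have $e^{s_0^*}\in[2,5/2]$.

**A favorable event:** Call $l$ *occupied* if $x_l$ carries a minority sample. Call it *good* if $x_l$ carries a minority sample with $a_j\ge1/2$, no majority sample falls on $x_l$, and some majority sample falls on $y_l$. Let $G$ be the number of good indices if at most $k$ indices are occupied, and let $G=0$ otherwise.

By Cauchy–Schwarz, at least $n_1/16$ of the weights are at least $1/2$. Fix such a $j$. The sample $V_j$ falls on a rare atom $x_l$ with probability $k/(4n_1)$. Given this, Markov's inequality shows that with probability at least $1/2$, fewer than $k$ other minority samples fall on rare atoms and none falls on $x_l$. Independently, the majority sample misses $x_l$ and hits $y_l$ with probability
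$$\Big(1-\frac1{5n_0}\Big)^{n_0}-\Big(1-\frac2{5n_0}\Big)^{n_0}\ge\frac45-e^{-2/5}>\frac18.$$
Thus $\mathbb EG\ge2^{-10}k$. Since $G\le k$, we get $\Pr(G\ge c_1k)\ge c_1$ with $c_1=2^{-11}$.

By the Markov and Chebyshev inequalities, there is a universal $C_2$ such that, for large $C_1$, the following all hold outside an event of probability $c_1/2$:

- no minority sample falls on a guard;
- the total minority weight on $z_2$ and the rare atoms is at most $C_2k$;
- at least $n_0/10$ majority samples fall on $z_2$;
- the variable $\xi$ of Lemma 2 at $z_1$ is at most $C_2\sqrt N$.

Work on the event that these hold and $G\ge c_1k$. Let $(s_0,s_1,s_2,\psi)$ be the parameters of $\hat s$, and suppose for a contradiction that
$$|s_0-s_0^*|\le\tau/2\quad\text{and}\quad|s_1-s_1^*|\le\tau/2.\tag{6}$$

**The good atoms are fitted poorly:** We first show that $t_2:=s_2-\log\rho\le-\Delta/2$. If not, the majority samples at $z_2$ contribute at least $\frac m{10}\ell(-\Delta/2)\ge ke^{\Delta/2}/20$ to $L$.

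Compare $\hat s$ with the score that keeps $s_0,s_1$ and uses $s_2^*$ and $\psi\equiv1+\Delta/8$. Away from $z_0,z_1$, its training logits are at most $\log(5e/4)-\Delta$. At $z_2$ and the rare atoms, they are at least $-5\Delta/4$. Its loss away from $z_0,z_1$ is therefore at most $4k+2C_2k\Delta$. For large $C_1$ this improves on $\hat s$ by more than one, which is impossible.

For good $l$, inequality (5) at $y_l$ gives $-\psi(l)\le1-t_2/T$. Using (6) and $T\ge\Delta\ge8$, we obtain
$$\hat t(x_l)\le\Big(1-\frac1T\Big)t_2+\frac\Delta8+1\le-\frac\Delta8.\tag{7}$$

**Improving the fit:** Choose a polynomial $\omega$ of degree at most $2k$ that vanishes at the good indices, equals $\Delta/8$ at the other occupied indices, and is at least $\Delta/8$ at all unoccupied indices. To construct it, interpolate at the occupied indices $l'$ and add a large multiple of $\prod_{l'}(l-l')^2$.

Replace $s_1$ by $s_1+\tau$ and $\psi$ by $\psi+\omega$. The scores at $z_0$, $z_2$ and the occupied atoms that are not good do not change. The scores at the guards and the unoccupied rare atoms do not increase. These atoms carry only majority samples, so their loss does not increase either.

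At each good atom the score rises by $\Delta/8$. By (7) the training logit stays nonpositive, so the loss there falls by at least $\frac12\cdot\frac12\cdot\frac\Delta8$. By Lemma 2 at $z_1$, the total change in $L$ is at most
$$-\frac{c_1k\Delta}{32}+C_2\sqrt{\varepsilon k\Delta}+C\varepsilon k\Delta.$$
This is less than $-1$ if we choose $\varepsilon$ small and then $C_1$ large, contradicting the definition of $\hat s$.

Hence (6) fails with probability at least $c_1/2$. For $i=0,1$ we have $Q(z_i)\ge1/4$ and $|s_i^*|\le1$, so this failure implies $\|\hat f-f^*\|_Q^2\ge c\tau^2$. ∎

### 6.3 Proof of Theorem 3(a)

Sufficiency follows from Theorem 1. For necessity, it is enough to treat $d=3$. If $\log m\ne o(n_1)$, there is $\beta\in(0,1)$ such that $\log\rho\ge\beta n_1$ for infinitely many $n_1$. Among these values choose $n_{1,1}<n_{1,2}<\cdots$, and attach the subscript $i$ to the associated quantities, including $T$ from (5). We let the sequence grow so fast that
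$$\sum_i\frac1{n_{1,i}}<\frac\beta{100},\qquad n_{0,i}\sum_{j>i}\frac1{n_{1,j}}\to0.\tag{8}$$

**Construction:** Put $K_i=\beta n_{1,i}/8\ge1$. Stage $i$ has $\lceil n_{0,i}/n_{1,i}\rceil$ positive *nodes* $\zeta$. We choose the nodes successively, stage by stage, so that each node of stage $i$ is at least $2K_i(m_i+n_{1,i})$ times every node chosen before it. A node of stage $i$ gives a rare atom and a guard,
$$x_\zeta=(0,\zeta,\zeta^2),\qquad y_\zeta=2T_i\,(-K_i,\zeta,\zeta^2).$$
We also include $z_0=(0,0,0)$ and $z_1=(1,0,0)$. For an affine score with intercept $\alpha$ and slopes $(u,v_1,v_2)$, write $\psi(\zeta)=v_1\zeta+v_2\zeta^2$. Then
$$s(z_0)=\alpha,\quad s(z_1)=\alpha+u,\quad s(x_\zeta)=\alpha+\psi(\zeta),\quad s(y_\zeta)=\alpha+2T_i\big(\psi(\zeta)-K_iu\big).$$

Let $P_0$ spread mass $1/n_{1,i}$ uniformly over the rare atoms of stage $i$, and the same mass uniformly over its guards. Split the remaining mass equally between $z_0$ and $z_1$. Let $s^*$ have slopes $(1,0,0)$ and the normalizing intercept $\alpha^*$. By (8), $\alpha^*\in[-1,0]$. This defines one fixed logistic model.

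**A favorable event:** Consider the sample sizes of stage $i$, and drop the subscript $i$. With probability bounded away from zero, three things happen: exactly one minority sample falls on a rare atom of stage $i$, say $x_{\zeta_*}$; no majority sample falls on $x_{\zeta_*}$; and some majority sample falls on $y_{\zeta_*}$. Indeed, these rare atoms have total $P_1$-mass $e^{\alpha^*}/n_1$, and all atoms of the stage have the same $P_0$-mass, which lies in $[1/(2n_0),1/n_0]$.

With probability tending to one, no sample falls in a later stage, and no minority sample falls on a guard of stage $i$. Finally, let $H$ equal $2T_jK_j$ on the guards of stage $j$, for every $j$, and vanish elsewhere. Then
$$P_1(H)\le\sum_j\frac{2T_jK_je^{-2T_jK_j}}{n_{1,j}}<\frac\beta{100}.$$
By the law of large numbers, the sum of $H$ over the minority sample is at most $\beta n_1/100$ with probability tending to one. We work on the intersection of these events.

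**Improving the fit:** Let $\tau\in(0,1)$ be a small constant depending on $\beta$. Suppose that the parameters of $\hat s$ satisfy $|\alpha-\alpha^*|\le\tau$ and $|u-1|\le\tau$. Inequality (5) at $y_{\zeta_*}$, together with $\log\rho-\alpha\le T$, gives $\psi(\zeta_*)\le Ku+1\le2K+1$. Since $\log\rho\ge8K$, it follows that $\hat t(x_{\zeta_*})\le-K$.

Replace $u$ by $u+\tau$, and add to $\psi$ the polynomial
$$\omega(\zeta)=\tau K\Big(\frac{2\zeta}{\zeta_*}-\frac{\zeta^2}{\zeta_*^2}\Big).$$
It attains its maximum $\tau K$ at $\zeta_*$, is nonpositive at larger nodes, and lies in $[0,\tau/(m+n_1)]$ at smaller nodes. Since $\ell$ is increasing and $1$-Lipschitz, the effects on $L$ are as follows.

- At $x_{\zeta_*}$, the loss falls by at least $\tau K/2=\tau\beta n_1/16$.
- At the guards of stage $i$ and the rare atoms with larger nodes, the score does not increase and there are no minority samples. The loss does not increase.
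- At the rare atoms with smaller nodes, the loss rises by at most $1$, since the total weight of all samples is $m+n_1$.
- At the guards of a stage $j<i$, the change in score lies in $[-2T_jK_j\tau,0]$. Over all these stages, the loss rises by at most $\tau\beta n_1/100$.
- At $z_1$, the loss rises by at most $O_{\mathbb P}(\sqrt{n_1})+C\tau^2n_1$, by Lemma 2. At $z_0$ it does not change.

Choose $\tau$ with $C\tau\le\beta/100$. Outside an event of vanishing probability, $L$ then falls by more than one, which is a contradiction.

Consequently, along the sequence $n_{1,i}$ and with probability bounded away from zero, $\hat s$ differs from $s^*$ by more than $\tau/2$ at $z_0$ or at $z_1$. Thus $\hat f$ is inconsistent. ∎

### 6.4 Proof of Theorem 3(b)

It is enough to treat $d=2$. Fix the model and write $n=n_1$. Theorem 1 covers every subsequence on which $\rho$ is bounded, so we may assume that $\rho\to\infty$. Then $t^*=s^*-\log\rho\to-\infty$ pointwise. Throughout, we discard events whose probability tends to zero. The dimension enters through the following lemma.

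**Lemma 3.** *Let $P$ and $W$ be finite measures on $\mathbb R^2$, with $W(\mathbb R^2)\le2$. Let $0<\eta\le1\le B$, $u\ge0$ and $\gamma>0$. Suppose that every member $\psi$ of a family $\mathcal A$ of affine functions satisfies $P(\psi>u)\le\alpha$ and*
$$(W\otimes W)\big\{(x,x'):\ |\psi(x)|\le B,\ |\psi(x')|\le B,\ |\psi(x)-\psi(x')|\ge\eta\big\}\ge\gamma.\tag{9}$$
*Then*
$$P\Big(\sup_{\psi\in\mathcal A}\psi>2u+3B\Big)\le\frac{16\alpha}\gamma\log_2\frac{4B}\eta.$$

**Score equations:** The measures $P_0$ and $P_1$ have the same support. With probability tending to one, the convex hulls of the two samples share an interior point relative to the affine hull of that support. No nonzero affine function on this hull is then nonnegative on the $V_j$ and nonpositive on the $U_i$. Hence $L$ attains its minimum.

Write $\phi=\hat s-s^*$ and $\hat q=\sigma(-\hat t)$, and define
$$P_n=\frac1n\sum_j\delta_{V_j},\qquad W=\frac1{n_0}\sum_ie^{s^*(U_i)}\delta_{U_i},\qquad\mu_1=\hat qP_n,\qquad\mu_0=\hat qe^\phi W.$$
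Differentiating $L$ in the directions $1$ and $\phi$ gives
$$\mu_0(1)=\mu_1(1)\le1,\qquad\mu_0(\phi)=\mu_1(\phi).\tag{10}$$

Intersections of two half-planes form a VC class. Uniformly over this class, $|P_n-P_1|\le n^{-1/3}$ by the VC inequality. Also $|W-P_1|=o_{\mathbb P}(1)$ uniformly, by the Glivenko–Cantelli theorem for VC classes with an integrable envelope [vdVW96].

For fixed $K$, we have $1-\hat q\le\sigma(K+t^*)$ on $\{\phi\le K\}$, and $P_1(\sigma(K+t^*))\to0$. Consequently, for $R=P_n$ and for $R=W$,
$$\int_{\phi\le K}h(\phi)\,\hat q\,dR=\int_{\phi\le K}h(\phi)\,dP_1+o_{\mathbb P}(1).\tag{11}$$
This holds uniformly over functions $h$ whose supremum norm and total variation on $(-\infty,K]$ are bounded by a given constant.

**Step 1: the error has a light upper tail.** For affine $\psi$ put $\bar\psi=\min\{\psi,-t^*\}$. Let $\mathcal K$ be the deterministic family of affine $\psi$ such that
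$$P_1(\bar\psi>u)\le C_0e^{-u/2}\qquad\text{for all }u\ge0.$$
We claim that $\phi\in\mathcal K$ for a universal $C_0$.

For each integer $u\ge0$, apply Lemma 1 to the majority sample with
$$h=1-\tfrac12e^{t^*+u}\mathbf 1_A,\qquad A=\{\bar\psi>u\},\qquad M=wne^u,\qquad\delta=e^{-u}/n,$$
where $\psi$ ranges over all affine functions. Use $n_0/\rho=wn$ and $\log(1-x/2)\ge-x$ on $[0,1]$. With probability at least $1-2/n$, for all such $\psi$ and $u$,
$$P_1(A)\le2W(A)+C(1+u)e^{-u}.$$
When $\psi=\phi$, we have $\hat qe^\phi=(e^{-\phi}+e^{t^*})^{-1}\ge e^u/2$ on $A$. So $W(A)\le2e^{-u}$ by (10), and the claim follows. In particular, for fixed $K\ge0$,
$$P_1(\phi>K)\le C_0e^{-K/2}+o(1).\tag{12}$$

**Step 2: a poor estimate requires a large error at a minority sample.** Define
$$S=\max_j\bar\phi(V_j)_+,\qquad D=\mu_0(\phi_+)+\mu_1(\phi_-),\qquad\mathcal E=P_1(\min\{\phi^2,1\}).$$
Since $\hat q\hat t\le1$, we have $\hat q\phi\le1+\bar\phi_+$. Moreover, $P_n(\bar\phi>u)\le C_0e^{-u/2}+n^{-1/3}$, and this probability vanishes for $u\ge S$. Integrating the tail and using $P_n(-t^*\le K)=o_{\mathbb P}(1)$, we obtain, for fixed $K\ge0$,
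$$\int_{\phi>K}\phi\,d\mu_1\le C(1+K)e^{-K/2}+Sn^{-1/3}+o_{\mathbb P}(1).\tag{13}$$

By (10), $D=\mu_1(\phi_+)+\mu_0(\phi_-)$. The second term is at most $W(1)\le2$. Taking $K=0$ in (13) gives
$$D\le C+Sn^{-1/3}.\tag{14}$$

For $K\ge1$, relations (10), (11) and (13) give
$$\int_{\phi\le K}\big(\phi e^\phi-\max\{\phi,-K\}\big)\,dP_1\le C(1+K)e^{-K/2}+Sn^{-1/3}+o_{\mathbb P}(1).$$
The integrand is at least $c\min\{\phi^2,1\}$. We combine this with (12). As $K$ is arbitrary,
$$\mathcal E\le CSn^{-1/3}+o_{\mathbb P}(1).\tag{15}$$

**Step 3: the error of a poor estimate is not constant.** Fix $\varepsilon\in(0,1)$, and let $\eta$ be a small constant multiple of $\varepsilon$. Put $B=\lceil B_0(1+D)\rceil$ for a large constant $B_0=B_0(\eta)$. We claim that if $\mathcal E\ge\varepsilon$, then $\phi$ satisfies (9) with $\gamma=\eta e^{-B}/2$.

By Markov's inequality, $\mu_0(\phi>B)$ and $\mu_1(\phi<-B)$ are at most $1/B_0$. Also $\mu_0(\phi<-B)\le2e^{-B_0}$. By (11) and (12),
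$$W(|\phi|>B)\le1/B_0+C_0e^{-B_0/2}+o_{\mathbb P}(1).$$
For large $B_0$, both $W$ and $\mu_0$ therefore give mass at most $\eta$ to $\{|\phi|>B\}$.

Suppose that (9) fails. Since $W(|\phi|\le B)\ge1/2$, there is a value $b=\phi(x')$ with
$$W\big(|\phi|\le B,\ |\phi-b|\ge\eta\big)\le\eta e^{-B}.$$
Let $I=\{|\phi-b|<\eta\}$. Because $\mu_0\le e^\phi W$, both $W(I^c)$ and $\mu_0(I^c)$ are at most $2\eta$. Thus $P_1(I)\ge1-3\eta$, and (12) bounds $b$ above by a universal constant.

We can now apply (11) on $I$. It gives $\mu_1(I)\ge1-4\eta$, so (10) implies $1-6\eta\le\mu_0(I)\le1$. It also gives $\mu_0(I)=\int_Ie^\phi\,dP_1+o_{\mathbb P}(1)$. These relations force $|b|\le C\eta$. Then $\mathcal E\le C\eta<\varepsilon$, which proves the claim.

**Step 4: conclusion.** Condition on the majority sample, which fixes $W$. For each integer $B\ge1$, let $\mathcal A_B$ consist of the members of $\mathcal K$ that satisfy (9) with $\gamma=\eta e^{-B}/2$. These families do not depend on the minority sample.

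Apply Lemma 3 with $u=4B+4\log n$, with $\alpha=C_0e^{-u/2}$, and with $P$ the restriction of $P_1$ to $\{t^*<-u\}$. It yields
$$P_1\Big(\sup_{\psi\in\mathcal A_B}\bar\psi>11B+8\log n\Big)\le C_\eta Be^{-B}n^{-2}.$$
By a union bound over $B$ and $j$, with probability tending to one no $V_j$ lies in any of these sets.

If $\mathcal E\ge\varepsilon$, then Steps 1 and 3 and inequality (14) now give
$$S\le11\lceil B_0(1+D)\rceil+8\log n\le C_\varepsilon\big(1+Sn^{-1/3}\big)+8\log n.$$
Hence $S=O(\log n)$, and (15) contradicts $\mathcal E\ge\varepsilon$. We conclude that $\mathcal E\to0$ in probability. Since $Q\ll P_1$ and $|\hat f-f^*|\le\min\{|\phi|,1\}$, consistency follows. ∎

### 6.5 Proofs of auxiliary lemmas

**Proof of Lemma 1.** Let $\Pi$ be a Poisson process with intensity $\mu=bP/2$. The function
$$R_h(\Pi)=e^{-\mu(h-1)}\prod_{z\in\Pi}h(z)$$
is the density, with respect to the law of $\Pi$, of a Poisson process with intensity $h\mu$. These processes can be coupled. Draw a Poisson process of pairs $(z,y)$, $y>0$, with intensity $\mu\otimes\mathrm{Leb}$, and let $\Pi_h$ consist of those $z$ for which $y<h(z)$.

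Given $h_1,\dots,h_K\in\mathcal H$, partition the space of configurations into sets $A_k$ on which $R_{h_k}$ is the largest. As these sets are disjoint,
$$\mathbb E\max_kR_{h_k}(\Pi)=\sum_k\Pr(\Pi_{h_k}\in A_k)\le\mathbb E\,\#\{\Pi_h:h\in\mathcal H\}.$$
Only pairs with $\underline h(z)\le y<\overline h(z)$ affect this count. Their number $Y$ is Poisson with mean at most $M$. Sauer's lemma and monotone convergence give
$$\mathbb E\sup_hR_h(\Pi)\le\mathbb E\sum_{k\le p}\binom Yk\le\sum_{k\le p}\frac{M^k}{k!}\le\Big(e+\frac{eM}p\Big)^p.$$

Now form $\Pi'$ by keeping each $Z_i$ independently with probability $b_i/2$. We use Theorem 1 of [DW20]: the mass function of a sum of independent Bernoulli variables with parameters at most $p_*<1$ is at most $(1-p_*)^{-1}$ times the Poisson mass function with the same mean. Given their sizes, both $\Pi'$ and $\Pi$ consist of i.i.d. draws from $P$. The law of $\Pi'$ therefore has density at most $2$ with respect to that of $\Pi$. Jensen's inequality, applied conditionally on the $Z_i$, gives
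$$\mathbb E\exp\Big(\frac12\sup_h\Big\{\sum_ib_i\log h(Z_i)-bP(h-1)\Big\}\Big)\le\mathbb E\sup_hR_h(\Pi')\le2\Big(e+\frac{eM}p\Big)^p.$$
Markov's inequality completes the proof. ∎

**Proof of Lemma 2.** Let $A_1\le n_1$ and $A_0\le m$ be the total minority and majority weights at $z$. With $g=e^y/(e^y+\rho)$ and $q=1-g$, we have
$$F'(y)=A_0g-A_1q,\qquad F''(y)=(A_0+A_1)gq.$$
For $|y|\le4$, both $mg$ and $n_1q$ are at most $CN$, so $F''(y)\le CN$. At $y=s^*(z)$, the derivative $F'$ has mean zero and variance at most $(m/w)g^2+4n_1q^2\le CN$. Take $\xi=|F'(s^*(z))|$ and integrate $F'$ over $[y,y+\tau]$. ∎

**Proof of Lemma 3.** The sets $\{\psi>2u+3B\}$ are open, so countably many of them have the same union. We may thus assume that $\mathcal A$ is countable.

Fix points $x,x'$ and a scale $\lambda>0$. Consider those $\psi\in\mathcal A$ for which $|\psi(x')|\le B$ and $\lambda\le\psi(x)-\psi(x')\le2\lambda$. The normalized function
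$$\psi^\circ=\frac{\psi-\psi(x')}{\psi(x)-\psi(x')}$$
equals $1$ at $x$ and $0$ at $x'$. In the plane, such functions have the form $\psi_0+v\psi_1$, with $\psi_0,\psi_1$ fixed and $v\in\mathbb R$. Furthermore,
$$\{\psi>2u+3B\}\subseteq\{\psi^\circ>(u+B)/\lambda\}\subseteq\{\psi>u\}.$$
Each middle set has $P$-measure at most $\alpha$. These sets increase with $v$ on $\{\psi_1\ge0\}$ and decrease with $v$ on $\{\psi_1<0\}$. Their union therefore has measure at most $2\alpha$.

Let $E(x,x')$ be the union of $\{\psi>2u+3B\}$ over all $\psi\in\mathcal A$ for which $(x,x')$ belongs to the set in (9). At most $\log_2(4B/\eta)$ dyadic scales cover $[\eta,2B]$, and the two points can be taken in either order. Hence
$$P(E(x,x'))\le4\alpha\log_2(4B/\eta).$$
By (9), each point at which $\sup_{\psi\in\mathcal A}\psi>2u+3B$ belongs to $E(x,x')$ for a set of pairs of $(W\otimes W)$-measure at least $\gamma$. Since $W\otimes W$ has mass at most $4$, Fubini's theorem gives the result. ∎
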